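# A Short Proof of Consistency for the Normalized Autocovariance Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the consistency theorem behind the white functionals of Cuturi, Vert and d'Aspremont. The estimator equals its target conjugated by a contraction, up to a negligible term, and that contraction asymptotically fixes each principal direction of the process. No perturbation bound for operator powers, bias–variance decomposition or concentration inequality is needed. The printed theorem pairs a compactness hypothesis with a Hilbert–Schmidt conclusion, and is false in that form. We prove both natural corrections, almost surely and for a wider range of regularization parameters. Convergence holds in operator norm exactly when the target is compact, and in Hilbert–Schmidt norm exactly when the target is Hilbert–Schmidt.

## 1 Introduction

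A time series with complicated values can be monitored through real-valued functions of its state that behave like noise. Cuturi, Vert and d'Aspremont [1] look for such functions in a reproducing kernel Hilbert space (rkHs). Their criteria are Rayleigh quotients built on the normalized autocovariance operator $V=C^{-1/2}DC^{-1/2}$, where $C$ and $D$ are the covariance and the lag-one autocovariance of the embedded process.

Since $C^{-1/2}$ is usually unbounded, $V$ is estimated by an operator $V_n$ with a Tikhonov parameter $\epsilon_n$. Theorem 3 of [1] asserts that $V_n\to V$ in Hilbert–Schmidt norm when $V$ is compact and

$$\epsilon_n\to0,\qquad (\log n/n)^{1/3}/\epsilon_n\to0. \tag{1}$$

Its proof refers to two other works. The operator estimates come from the analysis of kernel canonical correlation by Fukumizu, Bach and Gretton [2]. The rates for the empirical covariances come from Bosq's theory of standard autoregressive Hilbertian processes [3].

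The statement needs one correction and one clarification. First, $V_n$ has finite rank, so its Hilbert–Schmidt distance to $V$ is infinite unless $V$ is Hilbert–Schmidt. One must either use the operator norm, as in [2], or assume that $V$ is Hilbert–Schmidt, as in [4]. We prove both versions. Second, the standard autoregressive model, which [1] uses through its citations of [3], has to be counted among the hypotheses, because stationarity alone does not suffice.

Our contribution is a direct proof that uses no result of [1], [2] or [3]. The idea is to avoid comparing the empirical inverse square root with a population inverse square root. We multiply it by $C^{1/2}$ instead. The product is a contraction, so it suffices to test it on one eigenvector of $C$ at a time. On an eigenvector $C$ acts as a scalar, and its failure to commute with its estimate no longer matters.

Section 2 sets up the model and the operators, and Section 3 contains the theorem and its entire proof. Section 4 examines the hypotheses, and Section 5 compares the argument with earlier ones.

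## 2 The process and its autocovariance operators

Let $(Z_t)_{t\in\mathbb Z}$ be a process whose one- and two-dimensional laws are invariant under time shifts. Let $k$ be a bounded continuous kernel on its state space, with rkHs $\mathcal H$ and feature map $\varphi(z)=k(z,\cdot)$. As in [3], Hilbert spaces are real and separable. Put

$$\phi_t=\varphi(Z_t)-\mathbb E\,\varphi(Z_t),\qquad C=\mathbb E[\phi_t\otimes\phi_t],\qquad D=\mathbb E[\phi_t\otimes\phi_{t+1}],$$

where $x\otimes y$ is the operator $h\mapsto\langle x,h\rangle y$. Since $k$ is bounded, $\|\phi_t\|\le b$ for some constant $b$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\mathcal S}$ for the norm of the Hilbert space $\mathcal S$ of Hilbert–Schmidt operators. If $N$ is either of these norms, then

$$N(AWB)\le\|A\|\,N(W)\,\|B\|,\qquad N(W)\le\|W\|_{\mathcal S},\qquad N(x\otimes y)=\|x\|\,\|y\|.$$

**Definition 1 (Standard ARH(1) process [3]).** *The process $\phi$ is a standard autoregressive Hilbertian process of order 1 if*

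$$\phi_{t+1}=\rho\,\phi_t+\eta_t,$$

*where the $\eta_t$ are i.i.d., centered and square integrable, and $\rho$ is a bounded operator with $\|\rho^j\|<1$ for some $j\geq1$.*

In this case $\|\rho^j\|\to0$, and iteration gives $\phi_t=\sum_{j\ge0}\rho^j\eta_{t-1-j}$. Hence $\eta_t$ is independent of $\mathcal F_t=\sigma(\phi_s:s\le t)$. We will not need the compactness of $\rho$ assumed in [1].

The operator $C$ is positive and has finite trace. The closure $\mathcal H_0$ of the range of $C^{1/2}$ therefore has an orthonormal basis $(e_i)$ with $Ce_i=g_ie_i$ and $g_i>0$.

**Definition 2 (Normalized autocovariance [5, 2]).** *$V$ is the bounded operator of $\mathcal H_0$, extended by zero on $\mathcal H_0^\perp$, such that $D=C^{1/2}VC^{1/2}$.*

This is the usual meaning of $C^{-1/2}DC^{-1/2}$. The operator exists and is unique because $|\langle y,Dx\rangle|\le\|C^{1/2}x\|\,\|C^{1/2}y\|$ by the Cauchy–Schwarz inequality.

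## 3 Asymptotic convergence of the empirical operator

Given $Z_0,\dots,Z_n$, let $m_n=\frac1{n+1}\sum_{t=0}^n\phi_t$. The empirically centered features are $\hat\phi_t=\phi_t-m_n$, and the estimators of [1] are

$$C_n=\frac1{n-1}\sum_{t=1}^n\hat\phi_t\otimes\hat\phi_t,\qquad D_n=\frac1{n-1}\sum_{t=1}^{n-1}\hat\phi_t\otimes\hat\phi_{t+1},$$

$$V_n=A_n^{-1/2}D_nA_n^{-1/2},\qquad\text{where } A_n=C_n+\epsilon_nI,\quad\epsilon_n>0.$$

**Theorem 3.** *Let $\phi$ be a standard ARH(1) process. Suppose that $\epsilon_n\to0$ and $(\log n)/\sqrt n=O(\epsilon_n)$, which is the case under (1). Then, almost surely:*

*(a) if $V$ is compact, $\|V_n-V\|\to0$;*

*(b) if $V$ is Hilbert–Schmidt, $\|V_n-V\|_{\mathcal S}\to0$.*

*Proof.* We show that both conclusions hold on any sample path along which

$$\|C_n-C\|_{\mathcal S}+\|D_n-D\|_{\mathcal S}=o(\epsilon_n), \tag{2}$$

and then that almost every path satisfies (2).

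**Step 1: (2) implies convergence.** Let $N$ be the norm in (a) or (b), and set $T_n=A_n^{-1/2}C^{1/2}$. By Definition 2,

$$V_n=T_nVT_n^*+A_n^{-1/2}(D_n-D)A_n^{-1/2}. \tag{3}$$

Since $A_n\ge\epsilon_nI$, the last term has norm at most $\|D_n-D\|_{\mathcal S}/\epsilon_n\to0$.

For large $n$ we have $\|C_n-C\|\le\epsilon_n$, that is,

$$0\le A_n-C\le2\epsilon_nI.$$

The left inequality gives $T_nT_n^*=A_n^{-1/2}CA_n^{-1/2}\le I$, so $\|T_n\|\le1$. Since $Ce_i=g_ie_i$, a difference of squares gives

$$T_ne_i-e_i=A_n^{-1/2}\big(\sqrt{g_i}\,I-A_n^{1/2}\big)e_i=A_n^{-1/2}\big(\sqrt{g_i}\,I+A_n^{1/2}\big)^{-1}(C-A_n)e_i. \tag{4}$$

The three operators on the right have norms at most $\epsilon_n^{-1/2}$, $g_i^{-1/2}$ and $2\epsilon_n$. Hence $T_ne_i\to e_i$ for each $i$.

Now $T_n(e_i\otimes e_j)T_n^*=T_ne_i\otimes T_ne_j$, so $N(T_nWT_n^*-W)\to0$ for every finite linear combination $W$ of the operators $e_i\otimes e_j$. As $\|T_n\|\le1$, it follows that

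$$\limsup_n N(T_nVT_n^*-V)\le2N(V-W).$$

Such finite matrices $W$ are dense in the compact operators of $\mathcal H_0$ for $\|\cdot\|$, and in its Hilbert–Schmidt operators for $\|\cdot\|_{\mathcal S}$. The left side is therefore zero, and (3) gives $N(V_n-V)\to0$.

**Step 2: (2) holds almost surely.** We treat the mean, the covariance and the autocovariance together. In the Hilbert space $\mathcal H\oplus\mathcal S\oplus\mathcal S$, define a bounded process and a linear operator by

$$X_t=(\phi_t,\ \phi_t\otimes\phi_t-C,\ \phi_{t-1}\otimes\phi_t-D),\qquad L(x,A,B)=(\rho x,\ \rho A\rho^*,\ \rho A).$$

Because $\eta_t$ is centered and independent of $\mathcal F_t$, the conditional means of $\phi_{t+1}$, $\phi_{t+1}\otimes\phi_{t+1}$ and $\phi_t\otimes\phi_{t+1}$ given $\mathcal F_t$ are

$$\rho\phi_t,\qquad \rho(\phi_t\otimes\phi_t)\rho^*+\mathbb E[\eta_t\otimes\eta_t],\qquad\rho(\phi_t\otimes\phi_t).$$

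Subtracting expectations gives $\mathbb E[X_{t+1}\mid\mathcal F_t]=LX_t$. The variables $\xi_t=X_{t+1}-LX_t$ are thus uniformly bounded martingale differences, and

$$(I-L)\sum_{t=1}^nX_t=\sum_{t=1}^n\xi_t+X_1-X_{n+1}. \tag{5}$$

Since $L^j(x,A,B)=(\rho^jx,\ \rho^jA(\rho^*)^j,\ \rho^jA(\rho^*)^{j-1})$, we have $\|L^j\|\to0$. So $L$ has spectral radius less than 1, and $I-L$ is invertible.

Let $w_t=\sqrt t\,\log(t+1)$. As $\sum w_t^{-2}<\infty$, the Hilbert-valued martingale $\sum_{t=1}^n\xi_t/w_t$ is bounded in $L^2$, and hence converges almost surely [6]. Kronecker's lemma (if $w_t\uparrow\infty$ and $\sum x_t/w_t$ converges, then $\sum_{t\le n}x_t=o(w_n)$) and (5) now give

$$\frac1n\sum_{t=1}^nX_t=o\Big(\frac{\log n}{\sqrt n}\Big)=o(\epsilon_n)\quad\text{almost surely.} \tag{6}$$

The first coordinate shows that $m_n=o(\epsilon_n)$. Replacing $\phi$ by $\hat\phi$ changes each tensor product by at most $3b\|m_n\|$ in $\mathcal S$. Dropping an end term and replacing $1/n$ by $1/(n-1)$ changes an average by $O(1/n)=o(\epsilon_n)$. The other two coordinates of (6) therefore give (2). $\square$

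## 4 The role of the assumptions

This section explains the form of Theorem 3. It is not used in the proof.

### 4.1 The conditions on $V$ are necessary

Each $V_n$ has finite rank. Convergence in operator norm therefore forces $V$ to be compact, and convergence in Hilbert–Schmidt norm forces it to be Hilbert–Schmidt. Within the model, part (b) thus gives the conclusion printed in [1] in every case where that conclusion is true.

The two conditions do differ within the model. Take the linear kernel on the unit ball of $\ell^2$, so that $\mathcal H=\ell^2$. With independent uniform signs $s_{t,j}$, set

$$\rho=\operatorname{diag}\Big(\frac1{2\sqrt j}\Big)_{j\ge1},\qquad\eta_t=(2^{-j-1}s_{t,j})_{j\ge1},\qquad Z_t=\sum_{m\ge0}\rho^m\eta_{t-1-m}.$$

The $j$th coordinate of $Z_t$ is at most $2^{-j}$ in absolute value, so $Z_t$ lies in the ball. The process $\phi_t=Z_t$ is standard ARH(1) with $\rho$ compact. Here $C$ is diagonal with positive entries and $D=\rho C$, so $V=\rho$. This operator is compact, but $\|V\|_{\mathcal S}^2=\sum_j1/(4j)=\infty$. Hence $\|V_n-V\|_{\mathcal S}=\infty$ for every $n$.

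### 4.2 Stability and ergodicity

The condition $\|\rho^j\|<1$ cannot simply be omitted. Let $Z_t=(s,s_t)$, where $s$ and the $s_t$ are independent uniform signs, and use the linear kernel. This stationary process satisfies the autoregressive equation with i.i.d. noise and $\rho=V=\operatorname{diag}(1,0)$. Empirical centering erases the first coordinate, so $\|V_n-V\|\ge1$ for every $n$.

The obstruction here is the lack of ergodicity. Indeed, *Theorem 3 remains true without the condition $\|\rho^j\|<1$ if $\rho$ is compact, $\eta_t$ is independent of $\mathcal F_t$, and $\phi$ is stationary and ergodic.*

To see this, it suffices to invert $I-L$ on the smallest closed subspace $E$ that contains $X_0$ almost surely. The identity $LX_t=\mathbb E[X_{t+1}\mid\mathcal F_t]$ shows that $LE\subset E$. The operator $L^2$ is compact, because $A\mapsto PAQ$ is compact on $\mathcal S$ whenever $P$ and $Q$ are compact. If $I-L$ were not invertible on $E$, the Fredholm alternative, which applies to operators with a compact power, would give a nonzero $u\in E$ orthogonal to $(I-L)E$. Then $\langle u,X_t\rangle$ would be a martingale of constant variance, hence constant in $t$. By ergodicity it would equal its mean, zero. This gives $u\perp E$, a contradiction.

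## 5 Relation to other proofs and discussion

The proof in [2], on which [1] relies, passes through the intermediate operator $(C+\epsilon_nI)^{-1/2}D(C+\epsilon_nI)^{-1/2}$. Its distance to $V_n$ is bounded by expressing a difference of inverse square roots through a difference of $3/2$ powers, for which an operator Lipschitz inequality has to be proved. This costs a factor $\epsilon_n^{-3/2}$, which explains the exponent $1/3$ in (1). A separate argument bounds the distance from the intermediate operator to $V$. The Hilbert–Schmidt version for independent observations is in [4].

Waghmare and Panaretos [7, Lemma 10.1] keep this decomposition and obtain an estimation error of order $\delta/\epsilon+\delta^2/\epsilon^2$, where $\delta$ is the covariance error. A Hilbert–Schmidt analysis along the same lines is in [8, Section 9.8]. The gain from exponent $1/3$ to $1/2$ is implicit in such bounds, and we do not claim it as new. Those works also obtain rates under source conditions, which we do not pursue.

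The simplification here lies in (3) and (4). They remove the intermediate operator and the perturbation estimate, and they treat both norms at once. What remains is a finite-rank approximation, of the kind that [2, Lemma 7] already needs for the bias term alone. Bounding a product of an empirical inverse square root and a population square root is a familiar device in kernel ridge regression; see for instance [9].

Step 2 replaces the appeal to [3, Corollary 4.1 and Theorem 4.8]. Its ideas are classical. Bosq observed that $\phi_t\otimes\phi_t-C$ is itself autoregressive with martingale difference noise (see [3] and [10, Proposition 2]), and (5) is a martingale approximation in the manner of Gordin [11]. We give up a factor $\sqrt{\log n}$ against the rate quoted in [1]. The theorem can afford this loss, and it allows martingale convergence to take the place of exponential inequalities.

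Finally, Step 1 does not use the autoregressive model. It proves (a) and (b) for any stationary process satisfying (2), and so in any setting where (1) and the covariance rates invoked in [1] hold. Covariance rates for strongly mixing processes can be found in [12].
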